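# THE PRICE OF NOT PRECONDITIONING IN LATENT-VARIABLE GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized estimation of a latent-variable Gaussian graphical model slows down when the hidden effects have very different strengths, and Gram-matrix preconditioning is known to remove this slowdown locally. We ask how much of that gain requires a preconditioner. Normalize the largest latent eigenvalue to one and round the others up to powers of two. Let $k$ be the number of distinct exponents and $\Gamma$ the product of the gaps between them. We show that the worst-case local complexity of unpreconditioned gradient methods is $\Gamma\log(1/\epsilon)$, up to a factor $C^k$. Plain gradient descent attains this bound with a periodic sequence of scalar steps, under sampling noise, in a neighborhood proportional to the weakest latent eigenvalue. No method that combines past gradients with bounded scalar coefficients does better, even with hindsight. At fixed rank $r$ and latent condition number $\kappa_L$, preconditioning is therefore worth a factor of order $(\log\kappa_L)^{r-1}$, rather than $\kappa_L$ or $\sqrt{\kappa_L}$. The analysis also extends multiscale gradient descent from separable convex objectives to objectives whose scales are fully coupled.

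## 1 INTRODUCTION

A Gaussian graphical model records conditional independence in the zeros of a precision matrix. When some variables are hidden, the precision of the observed variables is a Schur complement,

$$\Theta^\star=S^\star-L^\star,\qquad L^\star\succeq0,$$

where $S^\star$ is sparse and $L^\star$ has low rank. Chandrasekaran et al. (2012) estimated the two terms by convex optimization. Xu et al. (2017) reduced the cost by writing $L=BB^\top$ and taking gradient steps in $(S,B)$.

The factorization makes the latent spectrum matter. A column of $B$ with eigenvalue $\lambda$ sees curvature of order $\lambda$. The rates proved for constant steps accordingly deteriorate with the ratio $\kappa_L$ of the extreme positive eigenvalues; see Cui and Xu (2026) for a recent general treatment. Scaled gradient descent (ScaledGD; Tong et al., 2021) multiplies the factor gradient by $(B^\top B)^{-1}$. Anonymous (2026) showed that this gives a local rate independent of $\kappa_L$ for the joint sparse and latent updates.

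That paper motivates scaling by a model with latent eigenvalues $1$ and $\epsilon$, in which a step short enough for the first direction barely moves the second. However, the step need not be the same at every iteration. This leaves a basic question open: *how fast can the model be fitted using only scalar multiples of its gradients?*

General convex theory suggests a polynomial answer. Momentum gives $\sqrt\kappa$ (Nesterov, 2004). Step schedules alone give about $\kappa^{0.786}$ (Altschuler and Parrilo, 2025), which is essentially optimal for predetermined nonnegative steps (Liu and Ye, 2026).

Gaps in the Hessian spectrum allow more. Nested long and short steps exploit such gaps in stiff differential equations (Gear and Kevrekidis, 2003). The closest work to ours is Big-Step-Little-Step (Kelner et al., 2022). It minimizes a sum of $k$ well-conditioned convex functions on mutually orthogonal subspaces in $O(\log^{k-1}\kappa\cdot\log(1/\epsilon))$ steps. Those authors also prove a lower bound involving the product of the logarithmic gaps. Oymak (2021) allows two scales to interact, provided the cross block of the Hessian is smaller than the *weakest* curvature, and asks how far this can be relaxed. Davis et al. (2024) interlace long and short steps under fourth-order growth, which covers overparameterized factorization.

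These results do not cover the graphical likelihood. Its Hessian need not be positive semidefinite, it is degenerate along rotations of $B$, and its eigenspaces move. Moreover, the interaction between scales $\lambda_i$ and $\lambda_j$ can have order $\sqrt{\lambda_i\lambda_j}$, far above the weaker curvature. A long step amplifies anything that leaks into a strong direction by up to $\kappa_L$.

We show that the nested pattern of Kelner et al. can be made to withstand these effects. Our contributions are:

1. We prove that unscaled gradient descent reaches statistical accuracy at a rate governed by the product $\Gamma$ of logarithmic gaps in the latent spectrum (Theorem 1). For two groups of factors with strengths $1$ and $\epsilon$, the overhead is $O(\log(1/\epsilon))$, however large the groups are.
2. We give a matching lower bound for every normalized latent spectrum, on explicit models with an empty graph and a precision of condition number at most two (Theorem 2).
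3. We obtain the same dependence on the gaps, globally, for every convex function whose Hessian is spectrally equivalent to a fixed matrix (Theorem 4). Neither separability nor a small cross block is needed.

**Organization and notation.** Section 2 describes the algorithm, Section 3 states its guarantee, and Section 4 gives the lower bound and consequences. Proofs are in the appendix. There are $p$ observed variables and $n$ samples. The positive eigenvalues of $L^\star$ are $\lambda_1\ge\dots\ge\lambda_r=\sigma_\star$, and $\kappa_L=\lambda_1/\sigma_\star$. The off-diagonal support of $S^\star$ is $\Omega$, its size is $s_\star$, and the smallest magnitude on it is $\beta_{\min}$. The space $\mathcal M_\Omega$ consists of symmetric matrices supported on $\Omega$ and the diagonal, with orthogonal projection $\mathcal P_\Omega$. Unmarked norms are Euclidean or Frobenius. The *exponent* of $x>0$ is $\lceil\log_2x\rceil$.

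## 2 THE SCHEDULE AND ALGORITHM

### 2.1 Likelihood and fixed-rank formulation

For a sample covariance $\widehat\Sigma$, put $\Theta=S-BB^\top$ and

$$f_n(S,B)=-\log\det\Theta+\langle\widehat\Sigma,\Theta\rangle,\qquad G=\widehat\Sigma-\Theta^{-1}.$$

As in Anonymous (2026), we work at the correct rank after the support has been identified. The variables are $(S,B)\in\mathcal M_\Omega\times\mathbb R^{p\times r}$, and the gradient is $(\mathcal P_\Omega G,-2GB)$.

### 2.2 Nested steps

A schedule is a word in the letters $1,\dots,J$, where the letter $j$ calls for a step of size $1/h_j$.

**Algorithm 1** Nested schedule

**Require:** powers of two $h_1>\dots>h_J$; a parameter $a\in(0,1/2]$.

1. Set $h_{J+1}=h_J$, $\kappa_j=h_j/h_{j+1}$, and $q_j=\lceil(2/a)\ln(4\kappa_j)\rceil$.
2. Let $\mathcal W_0$ be empty and $\mathcal W_j=\mathcal W_{j-1}\,(j\,\mathcal W_{j-1})^{q_j}$ for $j=1,\dots,J$.
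3. **Return** $\mathcal W_J$, whose length is $N=\prod_j(q_j+1)-1$.

### 2.3 Unscaled updates

The scales are read once from the initial factor. The additional scale $1$ accounts for the sparse block.

**Algorithm 2** Gradient descent with nested scalar steps

**Require:** $(S_0,B_0)$ with $S_0\in\mathcal M_\Omega$; an integer width $b$.

1. Collect the exponents of $1$ and of the eigenvalues of $B_0^\top B_0$.
2. Let $h_1>\dots>h_J$ be the numbers $2^e$, for all integers $e$ within distance $b$ of a collected exponent.
3. Obtain steps $\eta_t$ by repeating the output of Algorithm 1 with $a=1/2$.
4. For $t=0,1,\dots$, set
$$S_{t+1}=S_t-\eta_t\mathcal P_\Omega G_t,\qquad B_{t+1}=B_t+2\eta_tG_tB_t.$$

Both blocks use the same positive step. There is no momentum or line search.

## 3 LOCAL CONVERGENCE WITHOUT A PRECONDITIONER

### 3.1 Assumptions and error measures

We use the two model assumptions of Anonymous (2026). Write $L^\star=B^\star B^{\star\top}$ and $\mathcal T_\star=\{B^\star Y^\top+YB^{\star\top}:Y\in\mathbb R^{p\times r}\}$.

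**Assumption 1** (Precision conditioning)**.** $mI\preceq\Theta^\star\preceq MI$ *with* $m>0$.

**Assumption 2** (Transversality)**.** $\|\mathcal P_\Omega\mathcal P_{\mathcal T_\star}\|_{\rm op}\le1-\gamma_\star$ *with* $\gamma_\star\in(0,1]$.

With $E=\widehat\Sigma-(\Theta^\star)^{-1}$, define the matrix error and noise level by

$$d^2=\|S-S^\star\|^2+\|BB^\top-L^\star\|^2,\qquad \zeta=\|\mathcal P_\Omega E\|+2\sqrt r\,\|E\|_{\rm op}.$$

Let $e_1>\dots>e_k$ be the distinct exponents of $1,\lambda_1,\dots,\lambda_r$. Our complexity measure is

$$\Gamma=\prod_{j=1}^{k-1}(e_j-e_{j+1}).\tag{1}$$

### 3.2 Convergence guarantee

**Theorem 1** (Unscaled optimization–statistical bound)**.** *Suppose Assumptions 1–2 hold. Run Algorithm 2 with $b=\lceil\log_2K\rceil$, where $K=4+2M^2/\gamma_\star+5/m^2$. There are $c,C>0$, depending only on $(m,M,\gamma_\star)$, with the following property. If*

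$$d_0+\zeta\le c^k\min\{\sigma_\star,1\},\tag{2}$$

*then the period satisfies $N\le C^k\Gamma$, every $B_t$ has rank $r$, every $\Theta_t\succeq mI/2$, and*

$$d_t\le C^k\,2^{-t/N}(d_0+\zeta)+C\zeta\qquad(t\ge0).\tag{3}$$

*The iterates converge to a stationary point of $f_n$ on $\mathcal M_\Omega\times\mathbb R^{p\times r}$. If also $d_0+\zeta\le c^k\min\{\sigma_\star,1\}\beta_{\min}$, the same iterates result from hard thresholding $S_t-\eta_tG_t$ to its diagonal and its $s_\star$ off-diagonal entries of largest magnitude.*

The neighborhood and admissible noise are linear in $\sigma_\star$, as they are for ScaledGD, with an additional factor $c^k$. The gaps can be arbitrarily large without further shrinking either one. Although some steps have size of order $1/\sigma_\star$, the bound (3) holds at every iterate.

The statistical floor $C\zeta$ involves neither $k$ nor the eigenvalues. For $n\ge Cp$, Gaussian concentration (Anonymous, 2026, Lemma 3) gives

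$$\zeta\le C\left(\sqrt{(s_\star+p)\log p/n}+\sqrt{pr/n}\right)$$

with probability at least $1-1/p$. This is the accuracy proved for ScaledGD.

## 4 A MATCHING LOWER BOUND AND CONSEQUENCES

**Methods with scalar coefficients.** Consider any trajectory of the form

$$S_t=S_0-\sum_{l<t}a_{t,l}\,\mathcal P_\Omega G_l,\qquad B_t=B_0+2\sum_{l<t}b_{t,l}\,G_lB_l.\tag{4}$$

The coefficients may be negative and may be chosen with full knowledge of the model and the start. This form covers momentum, capped line searches, alternating updates, and separate steps for the two blocks.

**Theorem 2** (Local lower bound)**.** *Fix any spectrum $1=\lambda_1\ge\dots\ge\lambda_r>0$ and a horizon $T$. There is a model with this spectrum, $p=8r+T+1$, $\Omega=\emptyset$, and $(m,M,\gamma_\star)=(1,2,1/2)$ for which the following holds when $E=0$. For every $\mathsf C<\infty$, there are starts with arbitrarily small $d_0>0$ from which every trajectory (4) with $|a_{t,l}|,|b_{t,l}|\le\mathsf C$ satisfies*

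$$d_t\ge\frac{d_0}{2\sqrt k}\exp\!\left(-\frac{11^k\,t}{\Gamma}\right)\qquad(0\le t\le T).$$

The obstruction comes from unequal conditional variances. In these models they differ by at most a factor of two, which is enough to spread each latent curvature into a band.

**Corollary 3** (The price of not preconditioning)**.** *Take $(m,M,\gamma_\star)=(1,2,1/2)$, $E=0$, $\lambda_1=1$, and $\epsilon\le1/(4k)$. Among methods (4) with bounded coefficients, consider the least number of steps that ensures $d_t\le\epsilon d_0$ from all sufficiently close starts, in all models with a given spectrum. This number lies between*

$$C^{-k}\,\Gamma\log(1/\epsilon)\quad\text{and}\quad C^{k}\,\Gamma\log(1/\epsilon).$$

*As $\kappa_L\to\infty$, the coefficient of $\log(1/\epsilon)$ has the following behavior.*

1. *At fixed rank, its worst-case order is $(\log\kappa_L)^{r-1}$, attained by geometrically spaced eigenvalues.*
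2. *It is $\kappa_L^{o(1)}$ whenever $k=o(\log\kappa_L)$.*
3. *It is at least of order $\kappa_L^{1/22}$ for some spectra with $k=O(\log\kappa_L)$.*

Thus a polynomial advantage for ScaledGD requires logarithmically many distinct latent strengths.

**Coupled convex objectives.** The stability argument behind Theorem 1 also gives a global result.

**Theorem 4** (Multiscale descent without separability)**.** *Let the eigenvalues of $\Lambda\succ0$ have $k$ distinct exponents, and define $\Gamma$ from them by (1). Suppose $f$ is twice continuously differentiable and, for some $K\ge1$,*

$$\Lambda/K\preceq\nabla^2f(x)\preceq\Lambda\quad\text{for all }x.$$

*There is a sequence of at most $C(k,K)\,\Gamma$ positive steps, depending only on $K$ and the exponents, with which gradient descent halves $f-\min f$ from every start.*

The eigenspaces of $\Lambda$ need not be known. Cross blocks may be as large as a constant multiple of the geometric mean of the two curvatures, the largest order that convexity permits. The class contains the $C^2$ separable objectives of Kelner et al. (2022) with component condition numbers at most $K$. For fixed $k$ and $K$, the bound replaces their $\log^{k-1}\kappa$ by the product of gaps that appears in their lower bound. Their dependence on $k$ and $K$ is much better than ours.

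## 5 CONCLUSION AND DISCUSSION

We determined the local cost of latent ill-conditioning for gradient methods with scalar coefficients, up to a factor exponential in the number of latent scales. The cost is a product of logarithmic gaps. Such methods cannot reproduce the spectral independence of ScaledGD, but at fixed rank they come within a polylogarithmic factor of it.

The constants are large, and we claim no practical gain at moderate $\kappa_L$. The upper bound assumes the correct rank and support. The lower bound is local and does not cover coefficients that grow without bound as the start approaches the truth. We do not know whether the factor $c^k$ in (2) can be removed.

## APPENDIX

**Guide.** Appendix A fixes coordinates, and Appendix B proves three supporting lemmas. Appendices C, D, and E prove the upper bound, the lower bound, and the convex extension.

## A NOTATION AND CONSTANTS

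In Appendices A–C, the constants $c,C$ depend only on $(m,M,\gamma_\star)$ and may change between lines. Put $\sigma=\min\{\sigma_\star,1\}$. Take a radius $R$ with $d_0+\zeta\le R\le c\sigma$, where $c$ is sufficiently small.

The iteration commutes with right rotations of $B$, so we may assume $H=B_0^\top B_0=\operatorname{diag}(\nu_1,\dots,\nu_r)$ with decreasing entries. Weyl's inequality gives $\lambda_j/2\le\nu_j\le2\lambda_j$. Use coordinates $z=(A,Z)\in\mathcal M_\Omega\times\mathbb R^{p\times r}$ defined by

$$S=S_0+A,\qquad B=B_0+ZH^{-1/2},\qquad g(z)=f_n(S,B).$$

Set $U_z=BH^{-1/2}=U_0+ZH^{-1}$. The columns of $U_0$ are orthonormal. The derivative of $\Theta$ in a direction $\xi=(A',Z')$ is

$$\mathcal J_z\xi=A'-U_zZ'^\top-Z'U_z^\top.$$

Hence $\nabla g(z)=\mathcal J_z^*G=(\mathcal P_\Omega G,-2GU_z)$, and Algorithm 2 reads

$$z^+=z-\eta\Lambda\nabla g(z),\qquad\Lambda(A,Z)=(A,ZH).\tag{5}$$

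We have $BB^\top-B_0B_0^\top=U_0Z^\top+ZU_0^\top+ZH^{-1}Z^\top$. On the ball $\|z\|\le R$, it follows that

$$d\le5R,\quad\|U_z-U_0\|\le\frac{2R}\sigma\le\frac12,\quad\frac m2I\preceq\Theta\preceq2MI,\quad\|G\|_{\rm op}\le C(d+\zeta)\le CR.\tag{6}$$

In particular, $B$ has rank $r$.

Let $\Pi$ and $\Pi_\star$ project onto the ranges of $L=BB^\top$ and $L^\star$. Their ranks agree and $(I-\Pi)\Pi_\star=(I-\Pi)(L^\star-L)L^{\star\dagger}$, so $\|\Pi-\Pi_\star\|_{\rm op}\le d/\sigma_\star$. The tangent projection at $L$ is $Y\mapsto Y-(I-\Pi)Y(I-\Pi)$. It therefore differs from $\mathcal P_{\mathcal T_\star}$ by at most $2d/\sigma_\star\le\gamma_\star/2$. Assumption 2 gives

$$\|A'-Y\|^2\ge\frac{\gamma_\star}2\left(\|A'\|^2+\|Y\|^2\right)\quad\text{for }A'\in\mathcal M_\Omega\text{ and }Y\text{ tangent at }L.\tag{7}$$

## B PROOFS OF SUPPORTING LEMMAS

### B.1 Stability of the nested schedule

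For $w\in[0,\infty)^J$, define the *speed* $V(w)=\max_ih_iw_i$. The *travel* along part of a schedule is the sum of $\eta V$ over its steps, with $V$ evaluated before each step. The next lemma allows every scale to be perturbed by a fixed fraction of the travel. This fraction does not depend on the gaps.

**Lemma 5** (Stability under coupling)**.** *Let $\tau=50/a$ and $\varepsilon=\tau^{-J}/4$. Suppose that, at each letter $j$ of $\mathcal W_J$, a nonnegative sequence obeys*

$$w_i^+\le\rho_{ij}w_i+\varepsilon\frac{V(w)}{h_j},\qquad\rho_{ij}=\begin{cases}h_i/h_j,&i<j,\\1-a,&i=j,\\1,&i>j.\end{cases}\tag{8}$$

*If initially $\max_iw_i\le W$, then the travel is at most $\tau^JW$, and finally $\max_iw_i\le W/2$.*

*Proof.* We prove the following claim by induction on $j$.

*Claim $(j)$.* Let $0\le F\le W$. Suppose that, at the start of a copy of $\mathcal W_j$, we have $w_i\le F$ for $i\le j$ and $h_iw_i\le h_{j+1}W$ for $i>j$. Then the copy has travel at most $\tau^jW$, and at its end

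$$h_iw_i\le h_{j+1}\left(F/4+\varepsilon\tau^jW\right)\qquad(i\le j).$$

Claim $(0)$ is trivial, and Claim $(J)$ with $F=W$ gives the lemma.

Assume Claim $(j-1)$. Put $\alpha=\tau^{j-1}$ and $s=W/\kappa_j$. Number the copies of $\mathcal W_{j-1}$ inside $\mathcal W_j$ by $l=0,\dots,q_j$. At the end of copy $l$, define

$$y_l=\max_{i\le j}\frac{h_iw_i}{h_j},\qquad x_l=\frac{V(w)}{h_j}\ge y_l.$$

By (8), during letters smaller than $i$, the coordinate $w_i$ grows by at most $\varepsilon$ times the travel.

Claim $(j-1)$ applies to copy $0$ with the same $F$ and $W$. That copy has travel at most $\alpha W$, and

$$y_0\le F+\varepsilon\alpha W\le2W.$$

Suppose the travel through copy $l$ is at most $\tau^jW$. Each $w_i$ with $i>j$ has then grown by at most $W$, so $h_iw_i\le2h_{j+1}W$. Therefore $x_l\le y_l+2s$.

The next letter $j$ has travel $x_l$ and leaves

$$w_i\le y_l+\varepsilon x_l\ \ (i<j),\qquad w_j\le(1-a)y_l+\varepsilon x_l,\qquad h_iw_i\le2h_jx_l\ \ (i\ge j).$$

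Apply Claim $(j-1)$ to copy $l+1$ with $(y_l+\varepsilon x_l,\,2x_l)$ in place of $(F,W)$. The letter and this copy together have travel at most $3\alpha x_l$. Since $1/4\le1-a$ and $3\varepsilon\alpha\le a/2$,

$$y_{l+1}\le(1-a)y_l+3\varepsilon\alpha x_l\le(1-a/2)y_l+6\varepsilon\alpha s.$$

As long as the supposition holds, we obtain

$$y_l\le(1-a/2)^ly_0+12\varepsilon\alpha s/a.\tag{9}$$

Here $12\varepsilon\alpha/a\le1$. Also $q_j/\kappa_j\le4/a$, because $\ln(4x)/x\le\ln4$ for $x\ge1$. The sum of the $x_l$ used so far is thus at most $4W/a+3q_js\le16W/a$. The travel through copy $l+1$ is consequently at most

$$\alpha W+48\alpha W/a\le\tau^jW.$$

This establishes the supposition for every $l$ by induction.

Finally, $(1-a/2)^{q_j}\le1/(4\kappa_j)$, so (9) yields

$$h_jy_{q_j}\le h_{j+1}\left(\frac{F+\varepsilon\alpha W}4+\frac{12\varepsilon\alpha W}a\right)\le h_{j+1}\left(\frac F4+\varepsilon\tau^jW\right).\qquad\square$$

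### B.2 Removing the rotational degeneracy

**Lemma 6** (A fixed positive definite model)**.** *There is a symmetric operator $\mathcal A$, with $K^{-1}I\preceq\mathcal A\preceq KI$, such that the following holds. If $v=\Lambda\nabla g(z)$ and both $z$ and $z^+=z-\eta v$ lie in the ball of radius $R$, then*

$$\|\nabla g(z^+)-\nabla g(z)+\eta\mathcal Av\|\le C(R/\sigma)\,\eta\|v\|.$$

*Proof.* For $\xi=(A',Z')$,

$$\langle\xi,\nabla^2g(z)\xi\rangle=\|\Theta^{-1/2}(\mathcal J_z\xi)\Theta^{-1/2}\|^2-2\langle G,Z'H^{-1}Z'^\top\rangle.$$

Let $\mathcal A_0$ be the symmetric operator with quadratic form $\|(\Theta^\star)^{-1/2}(\mathcal J_0\xi)(\Theta^\star)^{-1/2}\|^2$. By (6),

$$\|\nabla^2g(z)-\mathcal A_0\|_{\rm op}\le CR/\sigma\tag{10}$$

throughout the ball.

The operator $\mathcal A_0$ vanishes on rotations. We complete it by a term that almost annihilates every actual step. With $X=U_0^\top Z'$, define

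$$(\mathcal C\xi)_{ij}=\frac{\nu_iX_{ij}-\nu_jX_{ji}}{\nu_i+\nu_j}\quad(i<j),\qquad\mathcal A=\mathcal A_0+\mathcal C^*\mathcal C.$$

We have $\|\mathcal C\xi\|\le\|X\|\le\|\xi\|$ and $\|\mathcal J_0\xi\|^2\le5\|\xi\|^2$. Thus $\mathcal A\preceq KI$.

For the lower bound, put $\theta=\nu_i/(\nu_i+\nu_j)$, $x=(\mathcal C\xi)_{ij}$, and $y=X_{ij}+X_{ji}$. Then $X_{ij}=x+(1-\theta)y$ and $X_{ji}=\theta y-x$, so

$$X_{ij}^2+X_{ji}^2\le4x^2+2y^2.$$

The tangent matrix $Y=U_0Z'^\top+Z'U_0^\top$ satisfies $\|Y\|^2=\|X+X^\top\|^2+2\|Z'-U_0X\|^2$. Hence $\|Z'\|^2\le\|Y\|^2+4\|\mathcal C\xi\|^2$. Together with (7), this gives

$$\|\xi\|^2\le\frac{2M^2}{\gamma_\star}\langle\xi,\mathcal A_0\xi\rangle+4\|\mathcal C\xi\|^2\le K\langle\xi,\mathcal A\xi\rangle.$$

The factor block of $v$ is $v_Z=-2GU_zH$. Therefore $U_z^\top v_Z$ is a symmetric matrix multiplied on the right by $H$. Such a matrix makes every numerator in the definition of $\mathcal C$ vanish. It follows that

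$$\|\mathcal Cv\|\le\|(U_0-U_z)^\top v_Z\|\le(2R/\sigma)\|v\|.$$

Integrating (10) along the segment from $z$ to $z^+$ completes the proof. $\square$

### B.3 From the gradient to the matrix error

The following argument parallels the gradient-dominance estimate of Anonymous (2026).

**Lemma 7** (Error bound)**.** *For $\|z\|\le R$, we have $d\le C(\|\nabla g(z)\|+\zeta)$.*

*Proof.* Write $A'=S-S^\star$ and $D=L-L^\star$. Split $D=D_\parallel+D_\perp$ into its tangent and normal parts at $L$. Then

$$D_\perp=-(I-\Pi)L^\star(I-\Pi)=-(I-\Pi)DL^{\star\dagger}D(I-\Pi),$$

so the nuclear norm of $D_\perp$ is at most $d^2/\sigma_\star$. By (7),

$$\|A'-D\|\ge\sqrt{\gamma_\star/2}\;d-2d^2/\sigma_\star\ge\tfrac12\sqrt{\gamma_\star}\,d.$$

Set $Z'=(I-\Pi/2)D_\parallel U_z(U_z^\top U_z)^{-1}$ and $\xi=(A',Z')$. Then $\mathcal J_z\xi=A'-D_\parallel$ and $\|\xi\|\le2d$. Since $G-E=(\Theta^\star)^{-1}-\Theta^{-1}$ and $A'-D=\Theta-\Theta^\star$,

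$$\begin{aligned}\frac{\gamma_\star d^2}{8M^2}&\le\langle G-E,A'-D\rangle\\&=\langle\nabla g(z),\xi\rangle-\langle G,D_\perp\rangle-\langle E,A'-D\rangle\\&\le2\|\nabla g(z)\|d+C(R/\sigma)d^2+\zeta d.\end{aligned}$$

The last line uses $\operatorname{rank}D\le2r$. For small $R/\sigma$, its middle term is absorbed on the left. $\square$

## C PROOF OF THEOREM 1

### C.1 Length of the period

The exponents of $\nu_j$ and $\lambda_j$ differ by at most one. Thus the integers $\log_2h_i$ include $e_1,\dots,e_k$, and each lies within $b+1$ of some $e_j$. In particular, $J\le(2b+3)k$.

These integers subdivide each interval $[e_{j+1},e_j]$ into pieces, at most one of which is longer than $b+1$. Pieces outside $[e_k,e_1]$ have length at most $b+1$. Therefore

$$\prod_{i<J}\log_2\kappa_i\le(b+1)^J\Gamma.$$

For $a=1/2$, we have $q_i+1\le11\log_2\kappa_i$ when $i<J$, and $q_J+1=7$. Hence $N\le C^k\Gamma$.

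### C.2 Reduction to the stability lemma

Let $\mathcal H=\mathcal A^{1/2}\Lambda\mathcal A^{1/2}$. It has the same eigenvalues as $\Lambda^{1/2}\mathcal A\Lambda^{1/2}$, which lies between $\Lambda/K$ and $K\Lambda$. By the Courant–Fischer theorem, every eigenvalue of $\mathcal H$ is within a factor $K$ of one of $1,\nu_1,\dots,\nu_r$. It therefore belongs to a band $(h_i/2,h_i]$.

Put $u=\mathcal A^{-1/2}\nabla g(z)$, and let $w_i$ be the norm of its spectral component in band $i$. The step direction in (5) satisfies

$$v=\mathcal A^{-1/2}\mathcal Hu,\qquad\|v\|\le\sqrt{KJ}\,V(w).\tag{11}$$

If $z$ and $z^+$ lie in the ball, Lemma 6 gives

$$\|u^+-(I-\eta\mathcal H)u\|\le C\sqrt J\,(R/\sigma)\,\eta V(w).$$

On band $i$, the operator $I-\mathcal H/h_j$ has norm at most $\rho_{ij}$, with $a=1/2$. Since $J\le Ck$, we may choose $R=c_1^k\sigma$ with $c_1$ so small that $C\sqrt J\,R/\sigma\le100^{-J}/4$. Then (8) holds at every step whose endpoints lie in the ball.

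### C.3 Feasibility and contraction

At the start, $\|\mathcal J_0^*E\|\le\zeta$ and $\|\mathcal J_0^*(G_0-E)\|\le Cd_0$. Thus the initial maximum $W=\max_iw_i$ is at most $C(d_0+\zeta)$.

Suppose $z_0,\dots,z_t$ lie in the ball. Extend the corresponding vectors $w$ by zero after time $t$. The extended sequence satisfies (8) at every step. Applying Lemma 5 to successive periods bounds its total travel by $2\cdot100^JW$. This travel includes the step leaving $z_t$. By (11),

$$\|z_{t+1}\|\le\sum_{l\le t}\eta_l\|v_l\|\le C^k(d_0+\zeta)\le R,$$

provided the constant in (2) is small enough. By induction, all iterates lie in the ball. Their rank and feasibility follow from (6).

Lemma 5 now applies to the actual trajectory. The vectors $w$ tend to zero along the ends of periods, and the travel after $l$ periods is at most $2\cdot100^J2^{-l}W$. Thus $z_t$ converges to a stationary point $z_\infty$, and

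$$\|\nabla g(z_t)\|\le C\|z_t-z_\infty\|\le C^k2^{-t/N}(d_0+\zeta).$$

Lemma 7 gives (3).

### C.4 Support preservation

Every step is at most $1/h_J\le C/\sigma$. By (3) and (6), the off-diagonal entries of $S_t-\eta_tG_t$ outside $\Omega$ have magnitude at most $C^k(d_0+\zeta)/\sigma$. Its entries on $\Omega$ equal those of $S_{t+1}$, and have magnitude at least $\beta_{\min}-C^k(d_0+\zeta)$. Under the additional hypothesis, the first bound is below $\beta_{\min}/2$ and the second is above it. Thresholding therefore selects exactly $\Omega$. $\square$

## D PROOFS OF THE LOWER BOUND AND ITS CONSEQUENCES

### D.1 Polynomials on separated bands

The reduction to polynomials on several intervals follows Kelner et al. (2022), who estimate the associated Green's function. We use a direct count of roots. Let $\omega$ be the law of $3/2+(\cos\vartheta)/2$ for uniform $\vartheta$.

**Lemma 8** (Root counting)**.** *Let $\mu_1>\dots>\mu_k>0$. If $P$ has degree at most $t$ and $P(0)=1$, then*

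$$\max_j\int\ln|P(\mu_jx)|\,d\omega(x)\ge-\frac{7^k\,t}{\prod_{j<k}\left(1+\ln(\mu_j/\mu_{j+1})\right)}.$$

*Proof.* Any $z\in\mathbb C$ can be written as $3/2+(y+y^{-1})/4$ with $|y|\ge1$. For $x=3/2+(\cos\vartheta)/2$,

$$|x-z|=\frac{|y-e^{i\vartheta}|\,|y-e^{-i\vartheta}|}{4|y|}.$$

Averaging logarithms gives $\int\ln|x-z|\,d\omega=\ln(|y|/4)\ge-\ln4$.

Let $\varphi(s)=s$ for $0\le s\le1$ and $\varphi(s)=1+\ln s$ for $s\ge1$. For $z\ne0$ and $s=1/|z|$, we claim that

$$\int\ln|1-x/z|\,d\omega(x)\ge\varphi(s)-7\min\{s,1\}.\tag{12}$$

If $s\le2/5$, the integral is at least $\ln(1-2s)\ge-6s$. Otherwise it is at least $\ln(s/4)$. This is at least $-6s$ on $[2/5,1]$ and at least $\ln s-6$ for $s\ge1$, proving (12).

Write $-\Delta$ for the maximum in the lemma; we may assume $\Delta>0$. Let $z_l$ be the roots of $P$, with multiplicity, and put $\chi_j=\sum_l\min\{\mu_j/|z_l|,1\}$. Summing (12) at $z=z_l/\mu_j$ gives

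$$7\chi_j\ge\Delta+\sum_l\varphi(\mu_j/|z_l|).$$

The function $\varphi$ is increasing and concave, and $\varphi(0)=0$. Hence $\varphi(qs)\ge\varphi(q)\min\{s,1\}$. We conclude that

$$7\chi_k\ge\Delta,\qquad7\chi_j\ge\varphi(\mu_j/\mu_{j+1})\,\chi_{j+1}\quad(j<k).$$

Combine these inequalities with $\chi_1\le t$. $\square$

### D.2 Proof of Theorem 2

**The model.** Split the first $8r$ coordinates into $r$ blocks of eight. Let $u_j$ be the unit vector that is constant on block $j$ and zero elsewhere. The columns of $B^\star$ are $\sqrt{\lambda_j}\,u_j$. Denote the remaining coordinate vectors by $o_0,\dots,o_T$, and set

$$x_i=\frac32+\frac12\cos\frac{(2i+1)\pi}{2T+2},\qquad S^\star=2I_{8r}\oplus\operatorname{diag}(2/x_0,\dots,2/x_T).$$

Then $I\preceq\Theta^\star\preceq2I$. The diagonal entries of $\Pi_\star$ are at most $1/8$. Every diagonal $A$ therefore satisfies $\|\mathcal P_{\mathcal T_\star}A\|^2\le2\|\Pi_\star A\|^2\le\|A\|^2/4$, so Assumption 2 holds with $\gamma_\star=1/2$.

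**The Hessian.** Let $\xi_{ij}$ be the direction that adds $o_i$ to column $j$ of $B$ and leaves $S$ fixed. At the truth, $G=0$. The first-order changes along $\xi_{ij}$ are

$$\delta\Theta=-\sqrt{\lambda_j}\,(o_iu_j^\top+u_jo_i^\top),\qquad\delta G=(\Theta^\star)^{-1}\delta\Theta\,(\Theta^\star)^{-1}=\frac{x_i}{2(2-\lambda_j)}\,\delta\Theta.$$

The matrix $\delta G$ has zero diagonal. Computing $-2\,\delta G\,B^\star$ shows that $\xi_{ij}$ is an eigenvector of the joint Hessian, with eigenvalue $\mu_jx_i$, where $\mu_j=\lambda_j/(2-\lambda_j)$.

**The trajectory.** Since $\lambda_1=1$, each of the $k$ exponents belongs to a latent eigenvalue. Choose one index for each, forming a set $\mathcal I$. Start at

$$(S^\star,B^\star)+s\sum_{j\in\mathcal I}\sum_{i=0}^T\lambda_j^{-1/2}\xi_{ij},\qquad s>0.$$

Taylor expansion and induction in (4) give

$$(S_t,B_t)=(S^\star,B^\star)+s\sum_{j\in\mathcal I}\sum_iP_t(\mu_jx_i)\lambda_j^{-1/2}\xi_{ij}+O(s^2),$$

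where $P_t(x)=1-x\sum_{l<t}b_{t,l}P_l(x)$ has degree at most $t$. The remainder is uniform over $t\le T$ and all coefficient arrays bounded by $\mathsf C$. Thus it also covers coefficients chosen after seeing the start.

The matrices $o_iu_j^\top+u_jo_i^\top$ are orthogonal and have equal norms. Gauss–Chebyshev quadrature says that the average over $x_0,\dots,x_T$ equals the $\omega$-integral for polynomials of degree at most $2T+1$. Therefore

$$\frac{d_t^2}{d_0^2}=\frac1k\sum_{j\in\mathcal I}\int P_t(\mu_jx)^2\,d\omega(x)+O(s).$$

Suppose consecutive chosen indices $j,j'$ have exponent gap $e\ge1$. Then $\mu_j/\mu_{j'}\ge\lambda_j/\lambda_{j'}>2^{e-1}$, so $1+\ln(\mu_j/\mu_{j'})\ge e\ln2$. Since $7/\ln2<11$, Jensen's inequality and Lemma 8 show that the main term is at least $k^{-1}\exp(-2\cdot11^kt/\Gamma)$. Every sufficiently small $s$ now gives the theorem. $\square$

### D.3 Proof of Corollary 3

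Theorem 1 gives $d_t\le\epsilon d_0$ once $t\ge N\log_2(C^k/\epsilon)$. Its steps are bounded by $C/\sigma_\star$ for all nearby starts. Theorem 2 requires

$$t\ge11^{-k}\Gamma\ln\frac1{2\sqrt k\,\epsilon}\ge\tfrac12\,11^{-k}\Gamma\ln(1/\epsilon).$$

The exponent gaps sum to at most $\log_2\kappa_L$, and $k\le r$. For $k\ge2$, the arithmetic–geometric mean inequality gives

$$\Gamma\le\left(\frac{\log_2\kappa_L}{k-1}\right)^{k-1}.$$

This proves the second assertion and the upper bound in the first. For fixed $r\ge2$ and large $\kappa_L$, a geometric spectrum has $k=r$ and $\Gamma\ge\lfloor\log_2\kappa_L/(r-1)\rfloor^{r-1}$, completing the first. For the third, take $\lambda_j=2^{-22(j-1)}$. Then $11^{-k}\Gamma=\kappa_L^{1/22}/11$. $\square$

## E PROOF OF THEOREM 4

Here the coupling need not be small. We measure each block against a partial minimizer, and then weight the blocks so that Lemma 5 applies.

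### E.1 Separating the scales

Round the eigenvalues of $\Lambda$ up to powers of two and replace $K$ by $2K$. Now $K\ge2$, and $\Lambda$ has distinct eigenvalues $h_1>\dots>h_J$ with $J=k$. For the current $J$ and $K$, define

$$a=1/K,\qquad\varepsilon=(50K)^{-J}/4,\qquad\theta=3K^2J/\varepsilon,\qquad Q=\theta^{J+1}.$$

If some ratio $h_j/h_{j+1}$ is below $Q$, raise the eigenvalue $h_{j+1}$ to $h_j$, replace $K$ by $KQ$, and recompute these quantities. The Hessian bounds remain valid and $J$ drops by one. The product of exponent gaps at most doubles, since $e+e'\le2ee'$ for $e,e'\ge1$.

After fewer than $k$ mergers, every consecutive ratio is at least the current $Q$. The final $K$ is bounded in terms of the original $k$ and $K$. Algorithm 1, applied with these scales and $a=1/K$, returns a word of length at most $C(k,K)\Gamma$.

### E.2 Partial minimizers

Put $z=\Lambda^{1/2}x$ and $g(z)=f(x)$, so that $I/K\preceq\nabla^2g\preceq I$. Split $z=(z_1,\dots,z_J)$ along the eigenspaces of $\Lambda$. A gradient step is $z_i^+=z_i-\eta h_i\nabla_ig(z)$.

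Let $z^{(i)}$ be obtained from $z$ by minimizing $g$ over the first $i$ blocks. Thus $z^{(0)}=z$, and $z^{(J)}=z^\star$ is the global minimizer. Define $y_i=\|z_i-z_i^{(i)}\|$.

If $z'$ and $z''$ both minimize over their first $i$ blocks, their gradients vanish in those blocks. Hence

$$\|z'-z''\|^2/K\le\langle\nabla g(z')-\nabla g(z''),z'-z''\rangle\le\|z'-z''\|\,\|z'_{>i}-z''_{>i}\|.$$

So $z^{(i)}$ is a $K$-Lipschitz function of $z_{>i}$. Both $z^{(i-1)}$ and $z^{(i)}$ minimize over their first $i-1$ blocks, which gives $\|z^{(i-1)}-z^{(i)}\|\le Ky_i$. Consequently,

$$\|\nabla_ig(z)\|\le\|z-z^{(i)}\|\le K\sum_{l\le i}y_l,\qquad y_i\le2K\|z-z^\star\|.\tag{13}$$

### E.3 Contraction

Fix $z_{>i}$, and let $\phi(z_i)$ be the minimum of $g$ over the first $i-1$ blocks. Its gradient is $\nabla_ig(z^{(i-1)})$ and its minimizer is $z_i^{(i)}$. Its Hessian is a Schur complement of a principal block of $\nabla^2g$, so it lies between $I/K$ and $I$. For $\eta=1/h_j$, it follows that

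$$\|z_i-\eta h_i\nabla\phi(z_i)-z_i^{(i)}\|\le\rho_{ij}y_i.$$

The actual step uses $\nabla_ig(z)$ in place of $\nabla\phi(z_i)$. It also moves $z_{>i}$, and with it the partial minimizer. Bounding these two effects by (13) gives

$$\begin{aligned}y_i^+&\le\rho_{ij}y_i+\eta h_iK\sum_{l<i}y_l+\eta K^2\sum_{i'>i}h_{i'}\sum_{l\le i'}y_l\\&\le\rho_{ij}y_i+3K^2\eta\left(\frac1Q\sum_{l\le i}h_ly_l+\sum_{l>i}h_ly_l\right).\end{aligned}$$

The second line uses $h_{l+1}\le h_l/Q$ and $\sum_{i'\ge l}h_{i'}\le2h_l$.

Set $w_i=\theta^iy_i$. After multiplication by $\theta^i$, each of the $J$ terms in parentheses is at most $V(w)/\theta$. The total perturbation is thus at most $3K^2J\eta V(w)/\theta=\varepsilon\eta V(w)$, which is (8).

By Lemma 5, each pass through the schedule halves $\max_iw_i$. By (13), this maximum is comparable to $\|z-z^\star\|$, and hence to $\sqrt{f-\min f}$, with constants depending only on $k$ and $K$. A number of passes depending only on $k$ and $K$ therefore halves $f-\min f$. $\square$
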